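\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\begin{document}
\title{Separable Features for ReLU$^k$ Emulations of $hp$-Finite Elements:\\
Polynomially Conditioned Laguerre Bases and Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Opschoor and Schwab emulate finite elements of degree $p$ exactly by ReLU and
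ReLU$^2$ networks of size linear in the number of unknowns. Their construction
needs a \emph{separable} basis, made of products of univariate polynomials in the
barycentric coordinates, and the basis they use is exponentially ill-conditioned.
We show that the best conditioning of conforming separable bases is polynomial in $p$.

Suitably dilated Laguerre polynomials give a conforming separable basis on the
$d$-simplex whose mass matrix has condition number $O(p^{2d+5/2}\log^d p)$.
Without conformity the bound is $Cp^{5/2}$, with $C$ independent of $d$.
For $d\ge2$ we prove three converse results, valid under every diagonal scaling.
Each conforming separable basis has condition number at least
$c_d(p/\log^3p)^{d-1}$. The only nodal one is the equispaced Lagrange basis.
Subexponential conditioning forces factors with the limiting zero distribution of
the Laguerre polynomials.

In dimension $d=2,3$ and for Gevrey index $\delta\ge1$, the exponential expression
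rates for point singularities therefore hold with the same size and depth bounds,
and with features that are polynomially conditioned in $H^1$.
\end{abstract}

\section{Introduction}

A neural network (NN) that reproduces a finite element space exactly inherits its
approximation rates. It also inherits a basis: the hidden layers compute features,
and the output weights are expansion coefficients. The condition number of the Gram
matrix of the features governs how stably these coefficients can be represented and
how fast they can be trained. This paper asks how small that number can be within
the architecture of Opschoor and Schwab \cite{OS}.

\subsection{Previous Work}

\subsubsection{Exact NN Emulation of Finite Elements}

Longo et al.\ \cite{LODSZ} realized the hat functions of any regular simplicial
mesh by ReLU networks. He and Xu \cite{HX} multiplied affine functions of these
hats, using ReLU$^2$ neurons, to obtain Lagrange elements of any degree $p$.
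Opschoor and Schwab \cite{OS} reduced the size to a multiple of the number of
unknowns, for $d\ge2$ and shape-regular meshes. They write the shape functions in
barycentric coordinates as
\begin{equation}\label{eq:sep}
\theta_\alpha(\lambda)=\prod_{k=0}^d w_{\alpha_k}(\lambda_k),
\qquad \alpha\in\N_0^{d+1},\quad|\alpha|=p,
\end{equation}
with $w_a(t)=\binom{pt}{a}$. The network then needs $p$ univariate polynomials per
vertex and one short product per unknown. In \cite[Sect.~6]{OS} they observe that
this basis is badly conditioned at high order, and that the better conditioned modal
bases lack the product structure. This leaves open whether the form \eqref{eq:sep}
is itself to blame. The later representations in \cite{HJX,HuXu} use the activation
ReLU$^p$ to reach constant depth, with powers of piecewise affine functions as
features.

\subsubsection{Conditioning of High-Order Bases}

The Bernstein basis has the form \eqref{eq:sep} with $w_a(t)=t^a/a!$. Its mass
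matrix has condition number $\binom{2p+d}{p}$, see \cite{LS,Kirby}. Christiansen and
Rapetti \cite[Sect.~4.1]{CR} studied a family of such products that contains both
the Bernstein and the Lagrange basis. We know of no earlier subexponential bound for
a basis of the form \eqref{eq:sep} with $d\ge2$.

Outside this form more is known. Dubiner's basis \cite{Dub} is orthogonal. It is a
product in collapsed coordinates, with factors that depend on several indices. For
continuous elements, Hu and Winther \cite{HW} constructed frames, and Ainsworth and
Jiang \cite{AJ1,AJ2} preconditioners, with $L^2$ condition numbers independent of
$p$. Our lower bounds do not apply to these constructions, and our upper bounds do
not improve on them.

\subsubsection{Laguerre Polynomials and the Simplex}

Products of Laguerre polynomials split, in polar coordinates, into radial Laguerre
polynomials times orthogonal polynomials on the simplex. This is classical
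\cite{DX,KV}. For the singular parameter $-1$ on the simplex see \cite{AX}.
Bernstein-type bases generated by other polynomial sequences appear in the theory of
positive operators \cite{Sab}. Our radial estimates use Sonin's method
\cite[Ch.~VII]{Sze}, and the ellipses in Sect.~\ref{sec:zeros} are the extremal
ellipses of pluripotential theory \cite{BLMR}.

\subsection{Contributions}

We restrict Laguerre products on $\R_+^{d+1}$ to the simplex $x_0+\dots+x_d=R$, with
$R$ near $2p$. At this radius all radial factors lie in their oscillatory range at
once, so that for most $R$ none of them is very small. This gives two bases of the
form \eqref{eq:sep}.
\begin{itemize}
\item With $w_a(t)=L_a(Rt)$, the spectrum of the mass matrix is explicit and its
condition number is at most $Cp^{5/2}$, with an absolute constant
(Thm.~\ref{thm:dg}). This basis is not conforming.
\item With $w_a(t)=L_a^{(-1)}(Rt)$, the basis is conforming and the condition number
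is at most $C_d\,p^{2d+5/2}\log^d(p+1)$ (Thm.~\ref{thm:cg}).
\end{itemize}
In each case at least half of the $R$ in an explicit interval are admissible.

For $d\ge2$, three results limit further improvement. Conforming separable bases
have condition number at least $c_d(p/\log^3p)^{d-1}$ (Thm.~\ref{thm:poly}). The
optimal growth is thus polynomial, with an exponent of order $d$. If such a basis is
nodal, it is the basis of \cite{OS} and grows like $4^p$ or faster, up to powers of
$p$ (Thm.~\ref{thm:nodal}). Finally, every subexponentially conditioned sequence of
separable bases contains, for each $m\in(0,1/2)$, factors of degree about $mp$ whose
zeros follow the Laguerre limit law (Thm.~\ref{thm:zeros}).

For $\delta\ge1$, Thm.~\ref{thm:nn} adds polynomial $H^1$ conditioning of the
features to the exponential rates of \cite[Thm.~5.1]{OS}.

\subsection{Layout}

Sect.~\ref{sec:prelim} contains definitions and auxiliary estimates. The Laguerre
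bases are analyzed in Sect.~\ref{sec:laguerre}, and the lower bounds are proved in
Sect.~\ref{sec:lower}. Sect.~\ref{sec:nn} passes to meshes and networks, and
Sect.~\ref{sec:concl} lists what remains open.

\section{Separable Bases and Auxiliary Estimates}\label{sec:prelim}

Unless stated otherwise, $c,C>0$ denote constants that depend only on $d\ge1$.

\subsection{Definitions}

Let $T=\{\lambda\in[0,\infty)^{d+1}:\sum_k\lambda_k=1\}$. For
$\emptyset\ne F\subset\{0,\dots,d\}$, let $T_F$ be the face on which $\lambda_k=0$
for all $k\notin F$, and put $\pi_F(\lambda)=\prod_{k\in F}\lambda_k$. We integrate
over $T_F$ with respect to any $|F|-1$ of its coordinates, and a vertex has mass one.
The norms of $L^2(T)$ and $L^\infty(T)$ are $\|\cdot\|$ and $\|\cdot\|_\infty$. The
Euclidean norm of a coefficient vector $\bc=(c_\alpha)$ is $|\bc|$.

\begin{definition}
Let $w=(w_0,\dots,w_p)$ be real polynomials with $\deg w_a\le a$. They may depend on
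$p$. If the functions \eqref{eq:sep} form a basis of $\bbP_p(T)$, we call it a
\emph{separable basis}. It is \emph{conforming} if $w_0=1$ and $w_a(0)=0$ for
$a\ge1$. It is \emph{nodal} if there are points $\xi_\beta\in T$ such that
$\theta_\alpha(\xi_\beta)\neq0$ exactly when $\alpha=\beta$.

We write $\kappa(w)$ for the spectral condition number of the mass matrix
$(\int_T\theta_\alpha\theta_\beta)_{\alpha,\beta}$, and $\kappa_*(w)\le\kappa(w)$ for
its infimum over all rescalings of the individual $\theta_\alpha$.
\end{definition}

Conformity is the property that lets the functions \eqref{eq:sep} join continuously
on a mesh, see Sect.~\ref{sec:nn}. If the mass matrix has spectrum in $[M_-,M_+]$,
then $\|\theta_\alpha\|^2\le M_+$, and $v=\sum c_\alpha\theta_\alpha$ satisfies
$M_-|\bc|^2\le\|v\|^2$. As $|c_\alpha|\,\|\theta_\alpha\|$ is invariant under
rescaling,
\begin{equation}\label{eq:coef}
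|c_\alpha|\,\|\theta_\alpha\|\le\kappa_*(w)^{1/2}\|v\|.
\end{equation}

\subsection{Polynomial Inequalities}

For $p\ge1$, $q\in\bbP_p$ and every face,
\begin{equation}\label{eq:nik}
\|q\|_\infty^2\le Cp^{2d}\|q\|^2,\qquad
\|q\|_{L^\infty(T_F)}^2\le Cp^{4d+2}\int_{T_F}q^2\pi_F .
\end{equation}
Indeed, let $|q|$ attain its maximum over $T_F$ at $\xi$, and put $\tau=1/(4p^2)$.
Markov's inequality on segments gives $|q|\ge|q(\xi)|/2$ on $(1-\tau)\xi+\tau T_F$.
This set has measure at least $c\tau^{|F|-1}$, and the integral of $\pi_F$ over it is
at least $c\tau^{2|F|-1}$.

We also use two classical estimates of Christoffel functions \cite[Sect.~6.3]{Nev}.
For $k\ge1$, $x\in[1/3,2/3]$ and fixed $j\in\N_0$,
\begin{equation}\label{eq:chr}
\min_{g\in\bbP_k,\ g(x)=1}\int_0^1g^2\,ds\simeq k^{-1},\qquad
\min_{g\in\bbP_k,\ g(0)=1}\int_0^1g^2s^j\,ds\simeq k^{-2j-2}.
\end{equation}

\subsection{Laguerre Functions}

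Let $L_k^{(\nu)}$ be the Laguerre polynomials \cite[Sect.~5.1]{Sze}, with
$L_k=L_k^{(0)}$ and $L_{-1}=0$. For $k\in\N_0$ and $\nu\ge1$ put
\[
z_{k,\nu}(r)=\Big(\frac{k!}{\Gamma(k+\nu+1)}\Big)^{1/2}
r^{\nu/2}e^{-r/2}L_k^{(\nu)}(r),\qquad
\mu=2k+\nu+1,\qquad \omega=\tfrac12\sqrt{\mu^2-\nu^2}.
\]
Then $\int_0^\infty z_{k,\nu}^2\,dr=1$ and $(2\mu-1)/4\le\omega^2\le\mu^2/4$. In
particular $\omega\ge\sqrt\mu/2$. Let
$I_\mu=[\mu-\sqrt\mu/2,\,\mu+\sqrt\mu/2]$.

\begin{lemma}\label{lem:radial}
The function $z=z_{k,\nu}$ has the following properties.
\begin{itemize}
\item[(a)] $z(r)^2\le1/\omega$ whenever $|r-\mu|\le\omega$.
\item[(b)] For $0<\eta\le1/4$, the set $B=\{r\in I_\mu:z(r)^2\le\eta^2/\omega\}$ has
measure at most $84\eta|I_\mu|$.
\item[(c)] $\int_0^\infty r^jz^2\,dr\le(3\mu+6j)^j$ for $j\in\N$.
\end{itemize}
\end{lemma}

\begin{proof}
The three-term recurrence reads
$rz_{k,\nu}=-a_{k+1}z_{k+1,\nu}+\mu z_{k,\nu}-a_kz_{k-1,\nu}$, with
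$a_k^2=k(k+\nu)$. Applying it $j$ times gives (c). It also gives
\begin{equation}\label{eq:var}
\int_0^\infty(r-\mu)^2z^2\,dr=a_k^2+a_{k+1}^2=2\omega^2+\tfrac12\le4\omega^2 .
\end{equation}

\textbf{Step 1.} With $D=r\,\frac{d}{dr}$, Laguerre's equation becomes
$D^2z+Qz=0$, where $Q=\omega^2-(r-\mu)^2/4$. The energy $E=(Dz)^2+Qz^2$ vanishes at
$0$ and $\infty$, and $E'=-\frac12(r-\mu)z^2$. Hence $E$ is maximal at $\mu$, and by
\eqref{eq:var}
\[
E_0:=E(\mu)=\tfrac14\int_0^\infty|r-\mu|\,z^2\,dr\le\omega/2 .
\]
On $J=[\mu-\omega,\mu+\omega]$ we have $\frac34\omega^2\le Q\le\omega^2$. Thus
$z^2\le4E_0/(3\omega^2)$ on $J$, which proves (a). Splitting $\int z^2$ into the
parts over $J$ and its complement gives $1\le8E_0/(3\omega)+4E_0/\omega$. So
$E_0\ge3\omega/20$.

\textbf{Step 2.} On $J$, the function $S=z^2+(Dz)^2/Q$ has derivative
$-Q'(Dz)^2/Q^2$. It is therefore minimal at $\mu$, and $S\ge3/(20\omega)$. Note that
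$I_\mu\subset J\subset[\mu/2,3\mu/2]$. On $B$ we obtain
\[
(Dz)^2\ge\tfrac34\big(\tfrac3{20}-\tfrac1{16}\big)\omega\ge\omega/16,
\qquad |z'|\ge\sqrt\omega/(6\mu).
\]
Each component of $B$ thus has length at most $12\eta\mu/\omega$, and it contains a
zero of $z$ or an endpoint of $I_\mu$. By Sturm comparison in the variable $\log r$,
the zeros in $I_\mu$ are at least $\pi\mu/(2\omega)$ apart. So there are at most
$3+2\omega/(\pi\sqrt\mu)\le7\omega/\sqrt\mu$ components, and (b) follows.
\end{proof}

\section{Laguerre Bases on the Simplex}\label{sec:laguerre}

\subsection{Separation of Variables}

For $x\in\R_+^{d+1}$ write $x=r\lambda$, with $r=|x|=\sum_kx_k$ and $\lambda\in T$.
Then $dx=r^d\,dr\,d\lambda$. For $\gamma\in\{-1,0,1\}$ let
\[
\Delta_\gamma=\sum_k\big(x_k\partial_k^2+(\gamma+1)\partial_k\big),\qquad
\mathcal L_\gamma=\Delta_\gamma-\sum_kx_k\partial_k .
\]
The products $L_\alpha^{(\gamma)}(x)=\prod_kL_{\alpha_k}^{(\gamma)}(x_k)$ form a basis
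of all polynomials, and
$\mathcal L_\gamma L_\alpha^{(\gamma)}=-|\alpha|L_\alpha^{(\gamma)}$. Hence
$\calE_p^\gamma=\operatorname{span}\{L_\alpha^{(\gamma)}:|\alpha|=p\}$ is the full
polynomial eigenspace for the eigenvalue $-p$. It has the same dimension as
$\bbP_p(T)$. The $L_\alpha^{(0)}$ are orthonormal for the norm
$\|U\|_{\exp}^2=\int_{\R_+^{d+1}}U^2e^{-|x|}\,dx$. We include a proof of the
following classical facts.

\begin{lemma}\label{lem:sepvar}
(a) Let $H$ be a homogeneous polynomial of degree $n\le p$ with $\Delta_\gamma H=0$.
Then $H(x)L_{p-n}^{(\nu)}(|x|)\in\calE_p^\gamma$ for $\nu=2n-1+(d+1)(\gamma+1)$.

(b) Let $\gamma\in\{0,1\}$, and let $q$ be a homogeneous polynomial of degree $n$ in
$(x_k)_{k\in F}$. If $q$ is orthogonal to $\bbP_{n-1}$ in $L^2(T_F,\pi_F^\gamma)$,
then $\Delta_\gamma q=0$.
\end{lemma}

\begin{proof}
(a) For $f=f(r)$, Euler's identity gives
$\mathcal L_\gamma(Hf)=H\,\big(rf''+(\nu+1-r)f'-nf\big)$. This equals $-pHf$ for
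$f=L_{p-n}^{(\nu)}$.

(b) In polar coordinates on $\R_+^F$, we see that $q$ is orthogonal to all monomials
of degree less than $n$ for the weight $\pi_F^\gamma e^{-|x|}$. Hence
$\mathcal L_\gamma q=-nq$, which means $\Delta_\gamma q=0$.
\end{proof}

\subsection{A Bound Independent of the Dimension}

\begin{theorem}\label{thm:dg}
Let $d,p\ge1$, $R>0$ and $w_a(t)=L_a(Rt)$. The eigenvalues of the mass matrix of the
functions \eqref{eq:sep} are
\begin{equation}\label{eq:spec}
e^RR^{-d}\,z_{p-n,\,2n+d}(R)^2,\qquad n=0,\dots,p .
\end{equation}
For all $R$ in a subset of $I_{2p+d+1}$ of at least half its length, these functions
form a basis, and $\kappa(w)\le168^2(p+1)^2\sqrt{2p+1}$.
\end{theorem}

\begin{proof}
For $n=0,\dots,p$, let $Y_n\in\bbP_n(T)$ be orthogonal to $\bbP_{n-1}(T)$, and put
$z_n=z_{p-n,2n+d}$. Lemma~\ref{lem:sepvar} shows that
\[
U(r\lambda)=e^{r/2}r^{-d/2}\sum_{n=0}^pz_n(r)Y_n(\lambda)
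\]
defines an element of $\calE_p^0$, and $\|U\|_{\exp}^2=\sum_n\|Y_n\|^2$. By counting
dimensions, every $U=\sum c_\alpha L_\alpha^{(0)}\in\calE_p^0$ has this form. Thus
\[
|\bc|^2=\sum_n\|Y_n\|^2,\qquad
\Big\|\sum c_\alpha\theta_\alpha\Big\|^2=\|U(R\,\cdot)\|^2
=e^RR^{-d}\sum_nz_n(R)^2\|Y_n\|^2 ,
\]
which proves \eqref{eq:spec}.

All the $z_n$ have the \emph{same} center $\mu=2p+d+1$. Their parameters
$\omega_n^2=(2p-2n+1)(2p+2n+2d+1)/4$ decrease in $n$, and
$\omega_0^2/\omega_p^2\le2p+1$. Take $\eta=1/(168(p+1))$ in Lemma~\ref{lem:radial}.
On at least half of $I_\mu$ we then have $\eta^2\le\omega_nz_n(R)^2\le1$ for all $n$.
\end{proof}

\subsection{Conforming Laguerre Bases}

We now use $\gamma=-1$. Recall that $L_0^{(-1)}=1$ and
\[
L_a^{(-1)}(x)=L_a(x)-L_{a-1}(x)=-\frac xa\,L_{a-1}^{(1)}(x),\qquad a\ge1 .
\]
The weight for $\gamma=-1$ is not integrable, so we decompose face by face.

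Put $\|f\|_F^2=\int_{T_F}f^2\pi_F^{-1}$. For $|F|\le n\le p$, let $\calH_{F,n}$
consist of the products $\pi_Fq$, where $q$ is homogeneous of degree $n-|F|$ in
$(x_k)_{k\in F}$ and orthogonal to all polynomials of lower degree in
$L^2(T_F,\pi_F)$. Since $\Delta_{-1}(\pi_Fq)=\pi_F\Delta_1q$,
Lemma~\ref{lem:sepvar}(b) shows that $\Delta_{-1}$ annihilates $\calH_{F,n}$.

For fixed $F$, these spaces are mutually orthogonal for $\|\cdot\|_F$. Their traces
on $T_F$ span the polynomials of degree at most $p$ that vanish on the proper faces
of $T_F$. They vanish on $T_G$ unless $G\supset F$. Hence every $v\in\bbP_p(T)$ has a
unique decomposition
\[
v=\sum_Fv_F,\qquad v_F=\sum_nH_{F,n},\qquad H_{F,n}\in\calH_{F,n},
\]
determined recursively by
\begin{equation}\label{eq:rec}
v_F=v-\sum_{G\subsetneq F}v_G\quad\text{on }T_F .
\end{equation}
We set $\tn v^2=\sum_F\|v_F\|_F^2=\sum_{F,n}\|H_{F,n}\|_F^2$.

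\begin{lemma}\label{lem:norm}
For $v\in\bbP_p(T)$ we have $c\|v\|^2\le\tn v^2\le C\log^d(p+1)\,\|v\|_\infty^2$.
\end{lemma}

\begin{proof}
\textbf{Step 1.} For $G\subsetneq F$, parametrize $T_F$ by
$\lambda=t\xi+(1-t)\xi'$, with $\xi\in T_G$, $\xi'\in T_{F\setminus G}$ and
$0\le t\le1$. Then
\begin{equation}\label{eq:join}
\frac{d\lambda}{\pi_F(\lambda)}=\frac{dt}{t(1-t)}\,\frac{d\xi}{\pi_G(\xi)}\,
\frac{d\xi'}{\pi_{F\setminus G}(\xi')},\qquad
\int_{T_G}\frac{v_G(\lambda)^2}{\pi_G(\xi)}\,d\xi
=\sum_nt^{2n}\|H_{G,n}\|_G^2\le\|v_G\|_G^2 .
\end{equation}
Take $F=\{0,\dots,d\}$ and use $\pi_F\le t(1-t)\pi_{F\setminus G}(\xi')$. This gives
$\|v_G\|\le C\|v_G\|_G$, which is also clear for $G=F$. The first inequality follows.

\textbf{Step 2.} Let $T_F^h=\{\lambda\in T_F:\min_{k\in F}\lambda_k\ge h\}$ and
$\|f\|_{F,h}^2=\int_{T_F^h}f^2\pi_F^{-1}$. Write $v_F=\pi_Fq$. Outside $T_F^h$ we
have $\pi_F\le h$, so \eqref{eq:nik} gives
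\[
\|v_F\|_F^2-\|v_F\|_{F,h}^2\le Ch\|q\|_{L^\infty(T_F)}^2
\le Chp^{4d+2}\|v_F\|_F^2 .
\]
Choose $h=c_0p^{-4d-2}$ with $c_0=c_0(d)\le1/4$ so small that
$\|v_F\|_F^2\le2\|v_F\|_{F,h}^2$.

\textbf{Step 3.} At each point of $T_F$ some coordinate is at least $1/|F|$.
Integrating over the other coordinates gives
$\int_{T_F^h}\pi_F^{-1}\le C|\log h|^{|F|-1}$. On $T_F^h$ we have $t\in[h,1-h]$ and
$\xi'\in T_{F\setminus G}^h$. With \eqref{eq:join} this yields
\[
\|v\|_{F,h}^2\le C|\log h|^{|F|-1}\|v\|_\infty^2,\qquad
\|v_G\|_{F,h}^2\le C|\log h|^{|F\setminus G|}\|v_G\|_G^2 .
\]
By \eqref{eq:rec}, Step 2 and induction on $|F|$, we obtain
$\|v_F\|_F^2\le C|\log h|^{|F|-1}\|v\|_\infty^2$.
\end{proof}

Call $R\in I_{2p}$ \emph{admissible} for $p$ if
\begin{equation}\label{eq:adm}
z_{p-n,\,2n-1}(R)^2\ge168^{-2}p^{-3}\qquad\text{for }n=1,\dots,p .
\end{equation}
This condition does not involve $d$.

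\begin{theorem}\label{thm:cg}
For every $p\ge1$, the admissible $R$ fill at least half of $I_{2p}$. For each of them
and every $d\ge1$, the polynomials $w_a(t)=L_a^{(-1)}(Rt)$ generate a conforming
separable basis with
\[
\kappa(w)\le C\,p^{2d+5/2}\log^d(p+1).
\]
\end{theorem}

\begin{proof}
Put $z_n=z_{p-n,2n-1}$. These functions all have center $\mu=2p$, and $\omega\le p$.
The first claim is Lemma~\ref{lem:radial}(b) with $\eta=1/(168p)$.

Now let $U=\sum_{|\alpha|=p}c_\alpha L_\alpha^{(-1)}$, so that
$v=\sum c_\alpha\theta_\alpha=U(R\,\cdot)$.

\textbf{Step 1.} Expanding $\prod_k(L_{\alpha_k}-L_{\alpha_k-1})$ gives
$U=\sum_{j=0}^{d+1}U_j$, where
\[
U_j\in\calE_{p-j}^0,\qquad U_0=\sum c_\alpha L_\alpha^{(0)},\qquad
\|U_j\|_{\exp}\le\tbinom{d+1}{j}|\bc| .
\]
The $U_j$ are mutually orthogonal. Hence $|\bc|\le\|U\|_{\exp}$.

\textbf{Step 2 (largest eigenvalue).} The Laguerre functions in \eqref{eq:spec} for
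degree $p-j$ have center $\mu_j=2(p-j)+d+1$ and satisfy $\omega^2\ge p-d-1$. For
$p\ge p_0(d)$ we have $|R-\mu_j|\le\sqrt{p/2}+d+1\le\omega$. By \eqref{eq:spec} and
Lemma~\ref{lem:radial}(a),
\[
\|v\|^2\le C\sum_j\|U_j(R\,\cdot)\|^2\le Ce^Rp^{-d-1/2}|\bc|^2 .
\]
For $p<p_0(d)$ the same bound holds with a larger $C$, since $R$ is then bounded.

\textbf{Step 3 (smallest eigenvalue).} For any $H_{F,n}\in\calH_{F,n}$,
Lemma~\ref{lem:sepvar}(a) shows that
\begin{equation}\label{eq:U}
r\lambda\mapsto e^{r/2}r^{1/2}\sum_{F,n}z_n(r)H_{F,n}(\lambda)
\end{equation}
belongs to $\calE_p^{-1}$. The $H_{F,n}$ are determined by this function, as one sees
at a radius where no $z_n$ vanishes. By counting dimensions, $U$ has the form
\eqref{eq:U}. Step 1, the first inequality of Lemma~\ref{lem:norm} and
Lemma~\ref{lem:radial}(c) give
\[
|\bc|^2\le\int_0^\infty r^{d+1}\Big\|\sum_{F,n}z_n(r)H_{F,n}\Big\|^2dr
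\le C\sum_{F,n}\|H_{F,n}\|_F^2\int_0^\infty r^{d+1}z_n^2\,dr
\le Cp^{d+1}\sum_{F,n}\|H_{F,n}\|_F^2 .
\]
On the other hand, \eqref{eq:adm} gives
\[
\tn v^2=e^RR\sum_{F,n}z_n(R)^2\|H_{F,n}\|_F^2
\ge ce^Rp^{-2}\sum_{F,n}\|H_{F,n}\|_F^2 .
\]
The second inequality of Lemma~\ref{lem:norm} and \eqref{eq:nik} now show that
\[
|\bc|^2\le Ce^{-R}p^{d+3}\tn v^2\le Ce^{-R}p^{3d+3}\log^d(p+1)\,\|v\|^2 .
\]
In particular the $\theta_\alpha$ are linearly independent. Combining this bound with
Step 2 finishes the proof.
\end{proof}

\begin{remark}
The basis is invariant under permutations of the vertices, so that no orientation of
faces is needed. The generating function
$\sum_aL_a^{(-1)}(x)y^a=\exp(-xy/(1-y))$ gives
$\sum_\alpha\theta_\alpha=L_p^{(-1)}(R)$. After division by this constant, the basis
is a partition of unity, with changing signs.
\end{remark}

\section{Lower Bounds for Separable Bases}\label{sec:lower}

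Throughout this section, $d\ge2$ and $p\ge2$.

\subsection{Conforming Bases}

Polynomials of degree $p$ can concentrate within distance $p^{-2}$ of an edge. The
next proof shows that a product $A(\lambda_0)B(\lambda_1)$ cannot do so along the
middle of that edge.

\begin{theorem}\label{thm:poly}
Every conforming separable basis satisfies
$\kappa_*(w)\ge c\,(p/\log^3p)^{d-1}$.
\end{theorem}

\begin{proof}
We use the coordinates $x=1-\lambda_1$ and $s=1-\lambda_0-\lambda_1$. For functions
of $(\lambda_0,\lambda_1)$, the measure on $T$ becomes $s^{d-2}\,ds\,dx/(d-2)!$ on
$0\le s\le x\le1$.

\textbf{Step 1.} Let $\theta=A(\lambda_0)B(\lambda_1)$ with $\deg A+\deg B\le p$, and
let $f(x)=A(x)B(1-x)$ be its trace on the edge $s=0$. We claim that
\begin{equation}\label{eq:trace}
\int_{1/3}^{2/3}f^2\,dx\le C(p\log^3p)^{d-1}\|\theta\|^2 .
\end{equation}
By \eqref{eq:nik}, the points with $|f(x)|\le p^{-d}\|f\|_{L^\infty(0,1)}$ contribute
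at most $C\|\theta\|^2$. Fix any other $x\in[1/3,2/3]$.

The Green function of $[0,1]$ with pole at infinity is at most $C|\zeta-x|$ at every
$\zeta\in\mathbb C$. The Bernstein--Walsh inequality therefore gives
$|f(\zeta)|\le p^d|f(x)|e^{Cp|\zeta-x|}$. By Jensen's formula, $f$ has at most
$Cp\rho+d\log p$ zeros within distance $\rho$ of $x$.

Order the zeros $t_j$ of $A$ by their distance from $x$, and put
$k=\lceil2d\log p\rceil$. For $j>k$ we get $|x-t_j|\ge cj/p$. Hence
$\sum_{j>k}|x-t_j|^{-1}\le Cp\log p$. Let $\tau=c_1/(p\log p)\le1/3$, with
$c_1=c_1(d)$ small. For $0\le s\le\tau$,
\[
|A(x-s)B(1-x)|=|f(x)|\prod_j\Big|1-\frac{s}{x-t_j}\Big|\ge\tfrac12|f(x)|\,|P(s)| ,
\]
where $P$ collects the factors with $j\le k$. Since $\deg P\le k$ and $P(0)=1$,
applying \eqref{eq:chr} to $\operatorname{Re}P$ gives
\[
\int_0^\tau A(x-s)^2B(1-x)^2s^{d-2}\,ds\ge c\,(\tau/k^2)^{d-1}f(x)^2 .
\]
Integration over $x$ proves \eqref{eq:trace}.

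\textbf{Step 2.} Fix any scaling of the basis, and let $M_-$ and $M_+$ be the extreme
eigenvalues of its mass matrix. By conformity, only the $p+1$ functions with
$\alpha_0+\alpha_1=p$ can be nonzero on the edge $s=0$. Denote their traces by
$f_0,\dots,f_p$.

For $x_0\in[1/3,2/3]$, \eqref{eq:chr} provides $v=g_1(x)g_2(s)$, with
$g_1,g_2\in\bbP_{\lfloor p/2\rfloor}$, that equals $1$ at $(x,s)=(x_0,0)$ and
satisfies $\|v\|^2\le Cp^{-(2d-1)}$. Expanding $v$ in the basis gives
\[
1\le|\bc|^2\sum_af_a(x_0)^2\le CM_-^{-1}p^{-(2d-1)}\sum_af_a(x_0)^2 .
\]
We integrate over $x_0$ and use \eqref{eq:trace}. This gives
$M_-p^{2d-1}\le C(p+1)(p\log^3p)^{d-1}M_+$.
\end{proof}

\subsection{Nodal Bases}

\begin{theorem}\label{thm:nodal}
Up to order and scaling, the only nodal conforming separable basis is the Lagrange
basis for the points $\alpha/p$, $|\alpha|=p$. It satisfies
$\kappa_*\ge c\,4^pp^{-2d-6}$.
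\end{theorem}

\begin{proof}
\textbf{Step 1.} The $\theta_\beta$ with $\beta_k\ge1$ lie in
$\lambda_k\bbP_{p-1}(T)$, and they span this space by counting dimensions. Hence the
$k$-th coordinate of $\xi_\alpha$ vanishes if and only if $\alpha_k=0$.

The edge $T_{\{0,1\}}$ therefore carries $p+1$ nodes. Their $\lambda_0$-coordinates
form a set $X=\{0=t_0<\dots<t_p=1\}$. The basis function $w_p(\lambda_k)$ vanishes at
every node except the $k$-th vertex. The case $k=0$ shows that the zero set of $w_p$
is $X\setminus\{1\}$. So every coordinate of every node lies in $X$. In particular
$1-X\subset X$.

\textbf{Step 2.} The triangle $T_{\{0,1,2\}}$ carries $\binom{p+2}2$ nodes. Each has
the form $(t_i,\,t_l-t_i,\,1-t_l)$ with $0\le i\le l\le p$. There are exactly
$\binom{p+2}2$ such pairs $(i,l)$, so all of them occur. For fixed $l$, the $l+1$
numbers $t_l-t_i$ thus exhaust $\{t_0,\dots,t_l\}$. This forces $t_l-t_1=t_{l-1}$ and
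hence $t_l=l/p$. All nodes now belong to $\{\alpha/p:|\alpha|=p\}$, and they fill this
set by counting.

\textbf{Step 3.} We may assume $p\ge4$. Let $a=\lfloor p/2\rfloor$, and consider the
Lagrange function $\theta=\binom{p\lambda_0}{a}\binom{p\lambda_1}{p-a}$. At
$\lambda_0=1-\lambda_1=1/(2p)$,
\[
|\theta|=\Big|\binom{1/2}{a}\Big|\binom{p-1/2}{p-a}
\ge\frac1{4a^2}\cdot\frac ap\binom pa\ge\frac{2^p}{4p^3}.
\]
The coefficient of $\theta$ in $v=1$ is $1$. The bound follows from \eqref{eq:coef}
and \eqref{eq:nik}.
\end{proof}

\subsection{Zeros of Well-Conditioned Factors}\label{sec:zeros}

For $0<m<1/2$, consider the Marchenko--Pastur measure of mass $m$,
\[
\mathrm{MP}_m(dt)=\frac1\pi\sqrt{\frac{2m-t}{t}}\;dt\qquad\text{on }(0,2m).
\]
It is the classical limit of $1/p$ times the zero counting measure of $L_a(2pt)$, as
$a/p\to m$. The next theorem does not assume conformity.

\begin{theorem}\label{thm:zeros}
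Let $d\ge2$ be fixed. For $p$ in an infinite subset of $\N$, let $w^{(p)}$ generate
separable bases with $\log\kappa_*(w^{(p)})=o(p)$. Then for every $m\in(0,1/2)$ there
are indices $a_p$ with $a_p/p\to m$ such that
\[
\frac1p\sum_{t\in\mathbb C:\ w^{(p)}_{a_p}(t)=0}\delta_t\;\longrightarrow\;
\mathrm{MP}_m\qquad\text{weakly},
\]
where zeros are counted with multiplicity.
\end{theorem}

\begin{proof}
We find a basis function that is almost extremal on an inscribed ellipse, and then
identify the limit of its logarithm.

\textbf{Step 1 (an ellipse).} Put $m_0=m$, and choose $m_1,m_2\in(0,1/2)$ with
$m_0+m_1+m_2=1$. These are the side lengths of a triangle, so that
$\sum_km_ke^{i\psi_k}=0$ for suitable angles $\psi_k$. The quantity
$\cos(\psi_0-\psi_1)=(m_2^2-m_0^2-m_1^2)/(2m_0m_1)$ is continuous and not constant in
$m_1$. We may therefore assume that $(\psi_0-\psi_1)/\pi$ is irrational.

The functions $\ell_k(\phi)=m_k(1+\cos(\phi+\psi_k))$, $k=0,1,2$, sum to one. They
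describe an ellipse $\ell(\phi)$ in the triangle $T'=T_{\{0,1,2\}}$. For
$v\in\bbP_p(T)$, let $\Lambda(v)$ be the coefficient of $e^{ip\phi}$ in
$v(\ell(\phi))$. Consider the polynomial
\[
v(\lambda)=\frac18\sum_{\epsilon\in\{\pm1\}^3}
\Big(\sum_{k=0}^2\epsilon_k\sqrt{2m_k}\,e^{-i\psi_k/2}\sqrt{\lambda_k}\Big)^{2p}
\in\bbP_p .
\]
The real and imaginary parts of the vector $(\sqrt{2m_k}\,e^{-i\psi_k/2})_k$ are
orthonormal, so $|v|\le1$ on $T$. On the ellipse we may replace $\sqrt{\lambda_k}$ by
$\sqrt{2m_k}\cos((\phi+\psi_k)/2)$. This gives
\[
\Lambda(v)=\frac18\sum_\epsilon\Big(\sum_k\epsilon_km_k\Big)^{2p}\ge\frac14 .
\]
Expand $\operatorname{Re}v$ and $\operatorname{Im}v$ in the basis. By \eqref{eq:coef}
and \eqref{eq:nik}, there is $\alpha=\alpha(p)$ such that
$\theta=\theta_\alpha/\|\theta_\alpha\|_\infty$ satisfies
\begin{equation}\label{eq:extremal}
e^{-o(p)}\le|\Lambda(\theta)|\le1 .
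\end{equation}
In particular, $\theta$ has degree $p$ on $T'$. Thus $\alpha_0+\alpha_1+\alpha_2=p$
and, on $T'$,
\[
\theta=A_p\prod_{k=0}^2\prod_{j=1}^{\alpha_k}(\lambda_k-t_{k,j}),\qquad
|\Lambda(\theta)|=|A_p|\prod_{k=0}^2(m_k/2)^{\alpha_k}.
\]
We take $a_p=\alpha_0(p)$ and put $\sigma_k^{(p)}=\frac1p\sum_j\delta_{t_{k,j}}$.

\textbf{Step 2 (limits).} Let $g_k$ be the Green function of $[0,2m_k]$ with pole at
infinity. The mean of $\log|\ell_k(\phi)-t|$ over $\phi$ is $\log(m_k/2)+g_k(t)$.
Since $|\theta|\le1$, \eqref{eq:extremal} implies $\int g_k\,d\sigma_k^{(p)}\to0$.

Every subsequence therefore has a further subsequence along which $\sigma_k^{(p)}$
converges weakly to a measure $\sigma_k$ on $[0,2m_k]$, for $k=0,1,2$. The masses
$s_k$ of these measures sum to one. It suffices to prove that
$\sigma_k=\mathrm{MP}_{m_k}$. Put
\[
u_k(x)=\int\log|x-t|\,d\sigma_k(t),\qquad
u(\lambda)=\sum_{k=0}^2\big(u_k(\lambda_k)-s_k\log(m_k/2)\big).
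\]
The maps $t\mapsto\log|\cdot-t|\in L^1(0,1)$ and
$t\mapsto\log|\ell_k(\cdot)-t|\in L^1(0,2\pi)$ are continuous on $\mathbb C$. For
$|t|\ge2$ their norms are bounded by a multiple of $g_k(t)$. With
\eqref{eq:extremal}, it follows that $\frac1p\log|\theta|\to u$ in $L^1(T')$ and in
$L^1$ of the ellipse. So $u\le0$ almost everywhere on both. The mean of $u$ over the
ellipse is zero, and hence $u=0$ almost everywhere on it.

\textbf{Step 3 (regularity).} Lift $\sigma_k$ through $\ell_k$ to a measure
$\tilde\sigma_k$ on the circle that is invariant under the reflection
$\phi\mapsto-\phi-2\psi_k$. Then
\begin{equation}\label{eq:lift}
u_k(\ell_k(\phi))-s_k\log\frac{m_k}2
=2\int\log|e^{i\phi}-e^{i\chi}|\,d\tilde\sigma_k(\chi)
=-2\sum_{j\ge1}\frac1j\int\cos j(\phi-\chi)\,d\tilde\sigma_k(\chi),
\end{equation}
where the last expression is the Fourier series. By Step 2, all Fourier coefficients
of $\sum_k\tilde\sigma_k$ of nonzero order vanish, so this sum is uniform. Each
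$\tilde\sigma_k$ thus has a bounded density.

Consequently $u_k\circ\ell_k\in H^1(0,2\pi)$, and $u_k$ is locally absolutely
continuous on $(0,2m_k)$. Moreover $\sigma_k$ has a density in $L^{3/2}$, so $u_k$ is
continuous on $\R$. Hence $u\le0$ everywhere on $T'$, with equality on the ellipse.

\textbf{Step 4 (the potentials are affine).} For almost every $\phi$, the point
$\ell(\phi)$ is an interior maximum of $u$ on $T'$, and each $u_k$ is differentiable
at $\ell_k(\phi)$. Therefore
\[
u_0'(\ell_0(\phi))=u_1'(\ell_1(\phi))=u_2'(\ell_2(\phi))\qquad\text{a.e.}
\]
This common function of $\phi$ is invariant under all three reflections. It is thus
invariant under the irrational rotation by $2(\psi_0-\psi_1)$, and so it equals a
constant $b$ almost everywhere. It follows that
\begin{equation}\label{eq:affine}
u_k(x)-s_k\log(m_k/2)=b\,(x-m_k)\qquad\text{for }x\in[0,2m_k].
\end{equation}
By \eqref{eq:lift}, $\tilde\sigma_k$ has density
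$\frac1{2\pi}\big(s_k-bm_k\cos(\chi+\psi_k)\big)$. Positivity gives $s_k\ge|b|m_k$.

\textbf{Step 5 (the slope).} Let $x=m_k(1+\cosh y)$ with $y>0$. From
$\log(\cosh y-\cos\chi)=y-\log2-2\sum_{j\ge1}e^{-jy}\cos(j\chi)/j$ we obtain
\[
u_k(x)-s_k\log(m_k/2)=s_ky+bm_ke^{-y}=b\,(x-m_k)+s_ky-bm_k\sinh y .
\]
Since $2m_k<1$, for small $y$ there is $\lambda\in T'$ with $\lambda_k=x$ and
$\lambda_j\in[0,2m_j]$ for $j\ne k$. By \eqref{eq:affine}, at this point
\[
0\ge u(\lambda)=s_ky-bm_k\sinh y .
\]
Letting $y\to0$ gives $s_k\le bm_k$. Thus $s_k=bm_k$ for all $k$, and summation gives
$b=1$. In the variable $t=m_k(1+\cos\chi)$, $0<\chi<\pi$, we have shown that
$d\sigma_k=\frac{m_k}\pi(1-\cos\chi)\,d\chi$. This is $\mathrm{MP}_{m_k}$.
\end{proof}

\begin{remark}
Suppose that the $w_a$ do not depend on $p$ and that their normalized zero counting
measures converge as $a\to\infty$. This covers monomials, as well as Jacobi and
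integrated Legendre polynomials on $[0,1]$. The limit cannot equal
$\mathrm{MP}_m/m$ for two values of $m$. By Thm.~\ref{thm:zeros}, there is $b>0$ such
that $\kappa_*\ge e^{bp}$ for all large $p$ for which the products form a basis.
\end{remark}

\section{NN Emulation with Polynomially Conditioned Features}\label{sec:nn}

Let $\mathrm D\subset\R^d$, $d\ge2$, be a bounded, connected Lipschitz polytope, and
let $\calT$ be a regular simplicial partition of it. We write $h_K$ for the diameter
of $K\in\calT$, and $\mathrm S_p(\calT)$ for the continuous piecewise polynomials of
degree at most $p$. As in \cite{OS}, networks are layered, and their size is the
number of nonzero weights and biases. In this section, constants may also depend on
$\mathrm D$ and on the shape regularity of $\calT$.

\begin{proposition}\label{prop:nn}
Let $p\ge1$ and $N=\dim\mathrm S_p(\calT)$. There is a network with ReLU and ReLU$^2$
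activations, of size at most $CN$ and depth at most $C\log(p+1)$, whose $N$ outputs
form a basis of $\mathrm S_p(\calT)$. The outputs can be scaled so that their Gram
matrix has condition number
\[
\text{at most }Cp^{2d+3}\text{ in }L^2(\mathrm D),\qquad\text{or}\qquad
\text{at most }Cp^{2d+7}|\calT|^2\text{ in }H^1(\mathrm D).
\]
Every $v\in\mathrm S_p(\calT)$ is realized, with the same bounds on size and depth, by
changing only the output layer.
\end{proposition}

\begin{proof}
\textbf{Step 1 (the basis).} Take $w$ from Thm.~\ref{thm:cg}. Let $\varphi_q$ be the
hat functions, indexed by the vertices $q\in\mathcal V$. Consider all
$\alpha\in\N_0^{\mathcal V}$ with $|\alpha|=p$ whose support lies in one element.
They correspond to the Lagrange nodes, so there are $N$ of them. Put
\[
\Theta_\alpha=\prod_{q\in\operatorname{supp}\alpha}w_{\alpha_q}(\varphi_q)
\in\mathrm S_p(\calT).
\]
By conformity, $\Theta_\alpha$ vanishes on $K$ unless
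$\operatorname{supp}\alpha\subset K$. The remaining functions restrict to the basis
\eqref{eq:sep} on $K$. Hence the $\Theta_\alpha$ form a basis.

\textbf{Step 2 (the network).} We use the network from the proof of
\cite[Prop.~4.6]{OS}, which has three parts. One ReLU network of size $C|\mathcal V|$
and bounded depth emulates all $\varphi_q$ \cite[Prop.~3.10]{OS}. A ReLU$^2$ network
of size $Cp$ and depth $C\log(p+1)$ emulates any given univariate polynomial of degree
at most $p$ \cite[Prop.~3.9]{OS}. A ReLU$^2$ network of bounded size multiplies up to
$d+1$ numbers \cite[Prop.~3.8]{OS}.

None of these bounds depends on the choice of $w$. The total size is at most
$C(p^2|\mathcal V|+N)\le CN$, because $N\simeq p^d|\calT|$ and $d\ge2$. Scalings and
linear combinations of the outputs are absorbed into the last layer.

\textbf{Step 3 ($L^2$).} We argue as in \cite{Wat}. Let $[M_-,M_+]$ be the spectral
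range of the mass matrix on $T$. For $v=\sum c_\alpha\Theta_\alpha$ and any weights
$\varrho_K>0$, summation over the elements gives
\begin{equation}\label{eq:wathen}
M_-\sum_\alpha n_\alpha c_\alpha^2\le\sum_K\varrho_K\|v\|_{L^2(K)}^2
\le M_+\sum_\alpha n_\alpha c_\alpha^2,\qquad
n_\alpha=d!\sum_{K\supset\operatorname{supp}\alpha}\varrho_K|K| .
\end{equation}
Take $\varrho_K=1$ and scale $\Theta_\alpha$ by $n_\alpha^{-1/2}$. The condition
number is then at most $\kappa(w)\le Cp^{2d+3}$.

\textbf{Step 4 ($H^1$).} Take $\varrho_K=h_K^{-2}$. By \eqref{eq:wathen}, it suffices
to show that
\[
cp^{-4}\|v\|_{H^1(\mathrm D)}^2\le\sum_Kh_K^{-2}\|v\|_{L^2(K)}^2
\le C|\calT|^2\|v\|_{H^1(\mathrm D)}^2 .
\]
The left inequality is the standard inverse estimate. For the right one we follow
\cite{BS}. H\"older's inequality gives, for $s\ge2$,
\[
h_K^{-2}\|v\|_{L^2(K)}^2\le Ch_K^{d-2-2d/s}\|v\|_{L^s(\mathrm D)}^2 .
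\]
For $d\ge3$, take $s=2d/(d-2)$ and use the Sobolev embedding. For $d=2$, take
$s=2+|\calT|$ and use $\|v\|_{L^s}^2\le Cs\|v\|_{H^1}^2$. In this case
$h_K^{-4/s}\le C$. Indeed, neighboring elements have comparable diameters and some
element has measure at least $|\mathrm D|/|\calT|$, so that $h_K\ge e^{-C|\calT|}$.
Summing over $K$ completes the proof.
\end{proof}

Now let $d\in\{2,3\}$, and let $\mathcal S\subset\partial\mathrm D$ be finite. Let
$\mathcal G^\delta_{\underline\beta}(\mathcal S;\mathrm D)$ be the weighted Gevrey
class of \cite[Sect.~2.1]{OS}, with weight exponents in the range required there. We
need only the following result of Feischl and Schwab \cite[Thm.~1]{FS}, restated in
\cite[Prop.~2.2]{OS}. For $\delta\ge1$ there are uniformly shape-regular geometric
meshes $\calT_p$ with $|\calT_p|\simeq p^{1/\delta}$ such that every $u$ in the class
satisfies
\[
\min_{v\in\mathrm S_p(\calT_p)}\|u-v\|_{H^1(\mathrm D)}\le C_u\exp(-b_up^{1/\delta}),
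\]
with $b_u,C_u>0$ independent of $p$. Applying Prop.~\ref{prop:nn} to these meshes
gives our result on networks.

\begin{theorem}\label{thm:nn}
Let $d\in\{2,3\}$ and $\delta\ge1$. For every $p\ge1$ there is a network with ReLU and
ReLU$^2$ activations, of size at most $Cp^{d+1/\delta}$ and depth at most
$C\log(p+1)$, with the following properties.
\begin{itemize}
\item[(i)] The $H^1(\mathrm D)$ Gram matrix of its outputs has condition number at
most $Cp^{2d+7+2/\delta}$.
\item[(ii)] For every $u\in\mathcal G^\delta_{\underline\beta}(\mathcal S;\mathrm D)$,
some linear combination $v$ of its outputs satisfies
$\|u-v\|_{H^1(\mathrm D)}\le C_u\exp(-b_up^{1/\delta})$.
\end{itemize}
The network and the constant $C$ do not depend on $u$.
\end{theorem}

\begin{remark}
On the same meshes, the features of \cite{OS} have condition number at least
$c\,4^pp^{-2d-6-1/\delta}$ under every scaling, both in $L^2$ and in $H^1$. To see
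this, apply the argument for \eqref{eq:coef} to $v=1$ and to the function from Step 3
of Thm.~\ref{thm:nodal} on the largest element.

With the Laguerre features, consider gradient descent on the expansion coefficients
for a bounded, coercive quadratic energy on $H^1(\mathrm D)$. In exact arithmetic and
with optimal step size, (i) shows that it halves the distance to the discrete
minimizer, in the energy norm, within $O(p^{2d+7+2/\delta})$ steps. This number is
polylogarithmic in the target accuracy.
\end{remark}

\section{Conclusions}\label{sec:concl}

The product structure behind the linear size bound of \cite{OS} does not force
exponential ill-conditioning. For $d,p\ge2$, the optimum over conforming separable
bases satisfies
\[
c_d\,(p/\log^3p)^{d-1}\;\le\;\inf_w\kappa_*(w)\;\le\;C_d\,p^{2d+5/2}\log^d(p+1).
\]
To reach this regime one must give up the nodal property, and one must use factors
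whose zeros are asymptotically those of dilated Laguerre polynomials. Conditioning
independent of $p$ is impossible in this class.

We have not determined the optimal exponent between $d-1$ and $2d+5/2$. The dilation
$R$ is selected by the $p$ explicit inequalities \eqref{eq:adm}, and not by a closed
formula. Finally, the results concern the feature space. The factors $w_a$ can be
exponentially large in $p$, and we make no claim about rounding errors inside the
hidden layers.

\end{document}
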